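# SELF-CALIBRATING FACTORIAL EXPERIMENTS: IDENTIFYING EVALUATOR ERROR WITHOUT AN AUDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorial prompt optimization fits logistic models to the verdicts of an automatic evaluator, whose error rates are measured in a separate human audit. We ask when the experiment itself determines these rates. With interactions up to order $k$, we prove that the error rates and all factorial effects are globally identifiable as soon as more than $C2^k$ factors affect the response, where $C$ is an absolute constant. This holds at every parameter value, and the order $2^k$ is optimal. Polynomially many nonzero main effects also suffice. For pairwise models, 17 active factors always suffice and 8 do not. If the model omits the interaction between two active factors, 9 suffice, which is sharp. For almost every parameter, the threshold is $k+2$ factors. These results give a fixed-confidence stopping rule that uses no human labels. The main proof extends the Nisan–Szegedy method to functions with arbitrary real values, using Weil heights in place of the discreteness of a Boolean range.

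## 1 INTRODUCTION

Automatic evaluators make it cheap to compare many versions of a prompt, but their verdicts contain errors. FACT-UCB (Anonymous, 2027) builds a prompt transformation $\delta$ from $m$ two-level factors and gives each pass/fail criterion a logit $f(\delta)$ with pairwise interactions. An evaluator with false-positive rate $a$ and false-negative rate $b$ then reports a pass with probability

$$y(\delta)=a+(1-a-b)\,\sigma(f(\delta)),\qquad \sigma(t)=(1+e^{-t})^{-1}.$$

That paper proposes to estimate $(a,b)$ from human labels, and its guarantees require error-free labels. The rates matter for optimization: the evaluator shrinks each criterion by its own factor $1-a-b$, which changes the weights in the objective.

We ask whether the experiment already contains the audit. For the correct $(a,b)$, the corrected logit $\log\frac{y-a}{1-b-y}$ has no interactions beyond the order of the model. A wrong pair ought to create some. The difficulty is to prove this for *every* $f$, including sparse and symmetric ones, about which a parameter count says nothing.

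We obtain four results.

- At interaction order $k$, the largest number of active factors in a non-identifiable model is $\Theta(2^k)$. Every such model is a decision tree of depth $O(k^7)$.
- For pairwise interactions, this number lies between 8 and 16. It equals 8 when one interaction between active factors is omitted.
- For almost every logit, $k+2$ factors are necessary and sufficient.
- Identifiability yields a finite, anytime-valid certificate for the true objective.

**Related works.** Hausman et al. (1998) estimate misclassification rates from the nonlinearity of the link. The closest result is that of Duan et al. (2021), who characterize global identifiability when the covariates have product support. For binary factors without interactions, their condition is that three coefficients are nonzero. Interaction columns are functions of the other columns, so their theorem does not cover $k\ge2$. Other corrections use several raters (Dawid & Skene, 1979) or a labelled calibration sample (Chen et al., 2026).

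Nisan & Szegedy (1994) bound the number of variables of a Boolean function of degree $k$ by $k2^{k-1}$. Chiarelli et al. (2020) improve this to $O(2^k)$, and we use their weighting argument and their extremal example. We also use the hitting-set argument of Nisan and Smolensky, in the form that needs small block sensitivity at only one input (Kothari et al., 2026). These works concern two-valued functions. To separate arbitrary real values, we adapt the height gap principle of Beukers & Schlickewei (1996) and the determinant method for points of small height (Bombieri & Zannier, 1995; see Bombieri & Gubler, 2006). The dimension argument in our pairwise proof is a simple relative of the splitting theorem of Lovitz & Petrov (2021).

## 2 PROBLEM FORMULATION

Let $\mathcal P_k$ be the real multilinear polynomials of degree at most $k\ge1$ on $\{0,1\}^m$. A parameter for one criterion is $\theta=(a,b,f)$, where $a,b\ge0$, $a+b<1$ and $f\in\mathcal P_k$. Its true and reported pass probabilities are

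$$p_\theta=\sigma(f),\qquad y_\theta=a+(1-a-b)p_\theta. \tag{1}$$

The parameter is *identifiable* if no other parameter gives the same function $y_\theta$.

A factor $j$ is *active* if $f$ depends on it, and has a *main effect* if $f(e_j)\ne f(0)$. Both properties can be read from $y_\theta$ without knowing $(a,b)$. Let $R_k$ be the supremum, over all $m$, of the number of active factors of a non-identifiable parameter. Duan et al. (2021) give $R_1=2$.

For $Q$ criteria with parameters $\theta_q$ and weights $w_q\ge0$ summing to one, the objective is $V=\sum_qw_qp_{\theta_q}$. Let $\delta^\star$ maximize it.

## 3 METHOD

Suppose distinct parameters $(a,b,f)$ and $(a',b',f')$ give the same $y$. Then $(a,b)\ne(a',b')$. Both $1-a'-b$ and $1-a-b'$ are positive, because $\max(a,a')<y<\min(1-b,1-b')$. Put

$$g=f'+\log\frac{1-a-b'}{1-a'-b},\qquad r=\frac{b-b'}{1-a-b'},\qquad s=\frac{a-a'}{1-a'-b}.$$

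Clearing denominators in (1) shows that $u=e^f$ and $v=e^g$ satisfy

$$v=T(u):=\frac{u+s}{1+ru},\qquad (r,s)\ne(0,0),\qquad rs<1. \tag{2}$$

The last inequality holds because $1-rs=\frac{(1-a-b)(1-a'-b')}{(1-a'-b)(1-a-b')}$.

We call any $F=(f,g)$ satisfying (2) a *linked pair*. Its degree is the larger of the two degrees. The numerator and denominator in (2) are positive, since two negative values would give $rs>1$. Hence $g=\phi(f)$ for a strictly increasing function $\phi$, whose graph we denote by $\Gamma$. In particular, each of $f$, $g$ and $f+g$ determines $F$. Fixing, negating or identifying variables preserves linkage and does not increase the degree. Our task is to bound the number of variables of a linked pair.

Algorithm 1 turns identification into a certificate. Let $\Theta$ be the set of parameters with $\|f\|_\infty\le H$. For an exploration set $E$, write $n_\delta$ for the number of visits to $\delta$ and $\bar Y_q(\delta)$ for the mean reported label there. Put $\rho(j)=\sqrt{\log(4Q|E|j^2/\alpha)/(2j)}$ and $\rho(0)=\infty$.

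**Algorithm 1** Certification without an audit

**Require:** set $E$, bound $H$, weights $w$, tolerance $\eta>0$, level $\alpha\in(0,1)$

1. On a forced round, sample the next configuration in a cycle through $E$. On other rounds, use any adaptive rule, such as that of FACT-UCB.
2. For each $q$, form $\mathcal C_q=\{\theta\in\Theta:|y_\theta(\delta)-\bar Y_q(\delta)|\le\rho(n_\delta)\text{ for all }\delta\in E\}$.
3. If some $\widehat\delta$ is $\eta$-optimal for every parameter vector in $\mathcal C_1\times\dots\times\mathcal C_Q$, return it. Otherwise repeat.

## 4 IDENTIFICATION AND FIXED-CONFIDENCE ANALYSIS

**Theorem 1 (Identification at every order).** *There is an absolute constant $C$ with the following properties for all $k\ge1$.*

1. *If $(a,b,f)$ is not identifiable, then $f$ has at most $C2^k$ active factors and is computed by a decision tree of depth at most $Ck^7$. In particular, it has at most $Ck^7$ main effects.*
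2. *For every $(a,b)$, there is a non-identifiable $(a,b,f)$ with $3\cdot2^k-4$ active factors.*

*Moreover, $R_k/2^k$ increases to a finite limit, which is at least 3.*

The values of a linked pair can be arbitrarily close as real numbers, so the Boolean argument does not apply directly. We replace them by algebraic numbers and measure distances by heights. In this metric, some value is far from all but a bounded number of the others. Markov's inequality then limits the block sensitivity at that value.

The resulting $C$ is large. A separate argument gives small constants for the model used by FACT-UCB.

**Theorem 2 (Pairwise models).** *Let $k=2$.*

1. *Every parameter with at least 17 active factors is identifiable. Thus $8\le R_2\le16$.*
2. *Consider the submodel that omits the interaction between two specified factors. If both are active and at least 9 factors are active in all, the parameter is identifiable in the submodel. The number 9 cannot be reduced.*

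**Theorem 3 (Generic threshold).** *Let $k\ge2$. If $m\ge k+2$, then for Lebesgue-almost every $f\in\mathcal P_k$ and all $(a,b)$, the parameter is identifiable and the differential of $\theta\mapsto y_\theta$ is injective there. If $m\le k+1$, then for almost every $f$ and all $a,b>0$, it is not identifiable.*

The sequential guarantee needs two conditions.

(A1) **Response model.** Each configuration $\delta_t$ is chosen from past information. Given the past, the reported label for criterion $q$ has mean $y_{\theta_q}(\delta_t)$, where $\theta_q\in\Theta$. Dependence between criteria is unrestricted.

(A2) **Exploration.** The set $E$ contains every configuration with at most $R_k+k$ ones. At each round $n\ge n_{\rm e}$, every $\delta\in E$ has $n_\delta\ge\gamma n$, for a fixed $\gamma>0$.

By Theorem 1, $|E|$ can be polynomial in $m$ for fixed $k$. Define

$$\omega(\eta)=\min_q\ \inf\Big\{\max_{E}|y_\theta-y_{\theta_q}|:\ \theta\in\Theta,\ \|p_\theta-p_{\theta_q}\|_\infty\ge\eta/2\Big\}.$$

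**Corollary 1 (Certification without an audit).** *Assume (A1) and (A2). Algorithm 1 returns a configuration with $V(\delta^\star)-V(\widehat\delta)>\eta$ with probability at most $\alpha$.*

*If every $\theta_q$ is identifiable, then $\omega(\eta)>0$. With probability at least $1-\alpha$, the algorithm returns an $\eta$-optimal configuration by any round $n\ge n_{\rm e}$ such that $2\rho(j)<\omega(\eta)$ for all $j\ge\gamma n$.*

*For $k\ge2$, $m\ge k+2$ and almost all logits, this round can be taken to be $O(\eta^{-2}\log(1/(\alpha\eta)))$ as $\eta\to0$, with an instance-dependent constant.*

## 5 CASE STUDY: SEVEN FACTORS

The study of Anonymous (2027) has $m=7$ and $k=2$. By Theorem 3, its 128 reported pass probabilities determine the evaluator's error rates for almost every logit. The exceptions can nevertheless reverse a recommendation, even when all seven factors are active.

Write $x_j=2\delta_j-1$ and

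$$S=\tfrac12\big[(x_1+x_2)x_3+(x_1-x_2)x_4\big]+\tfrac12\big[x_5x_6+x_5x_7+x_6x_7-1\big].$$

Each of the two summands is $\pm1$, so $S\in\{-2,0,2\}$ and

$$\sigma(tS)=\tfrac12+\tfrac14S\tanh t. \tag{3}$$

Both rows below are therefore pairwise logistic models. Each has two equally weighted criteria, whose labels we take to be conditionally independent.

| | $p_1$ | $a_1=b_1$ | $p_2$ | $a_2=b_2$ | $V$ |
|---|---|---|---|---|---|
| I | $1/2+S/5$ | $1/4$ | $1/2-S/10$ | $0$ | $1/2+S/20$ |
| II | $1/2+S/10$ | $0$ | $1/2-S/5$ | $1/4$ | $1/2-S/20$ |

In both, the evaluator reports passes with probabilities $1/2+S/10$ and $1/2-S/10$. The best configurations in one model are the worst in the other. For $\eta<0.1$, no procedure based on these reports is $\eta$-optimal with probability above $1/2$ in both models, whatever its budget.

## 6 CONCLUSION

A factorial logistic experiment with enough active factors determines its evaluator's error rates. The threshold is $k+2$ generically and of order $2^k$ in the worst case. We have not determined $R_2$ exactly. The remaining case has 9 to 16 active factors, every pair of which interacts in at least one of the two competing logits. The rate $\eta^{-2}$ is proved only generically, and we make no claim about the computational cost of Algorithm 1. All results rely on the logistic model and on error rates that do not vary with the configuration. An audit remains useful for checking those assumptions.

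## A PROOF OF THEOREM 1

### A.1 An isolated value

We use standard facts about heights (Bombieri & Gubler, 2006, Chapter 1). The places $\nu$ of a number field carry absolute values extending the usual ones on $\mathbb Q$, and weights $n_\nu>0$ that sum to one above each place of $\mathbb Q$. The product formula states that $\sum_\nu n_\nu\log|t|_\nu=0$ for $t\ne0$.

For a nonzero vector $c$, put $|c|_\nu=\max_j|c_j|_\nu$ and $h(c)=\sum_\nu n_\nu\log|c|_\nu$. This height is invariant under scaling. For a nonzero number, put $h(t)=h((1,t))=\frac12\sum_\nu n_\nu\big|\log|t|_\nu\big|$.

For a point $P=(u,v)$ with nonzero coordinates, define

$$\zeta(P)=(1,u,v,uv),\qquad \Lambda(P)=\big(\tfrac12n_\nu\log|u|_\nu,\ \tfrac12n_\nu\log|v|_\nu\big)_\nu.$$

Points are multiplied coordinatewise. Then $\Lambda$ is a homomorphism into $\ell_1$, and

$$\|P\|:=\|\Lambda(P)\|_1=h(u)+h(v)=h(\zeta(P)).$$

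**Lemma 1.** *Let $r,s$ be algebraic numbers as in (2). Let $\mathcal S$ be a nonempty finite set of algebraic points with nonzero coordinates on $v=T(u)$, and put $D=\max_{P,P'\in\mathcal S}\|P'/P\|$. For some $P\in\mathcal S$, at most 134 points $P'\in\mathcal S$ satisfy $\|P'/P\|\le D/4288$.*

*Proof.* Distinct points of the curve differ in both coordinates. For $P=(u,v)$ on the curve, let $c(P)=(s,u,-v,-ruv)$. Equation (2) gives

$$c(P)\cdot\zeta(P'/P)=0\qquad(P'\in\mathcal S). \tag{4}$$

*Case $D>16$.* If $s\ne0$, then $u/s$ and $v/s$ are, up to sign, ratios of coordinates of $c(P)$. If $r\ne0$, the same holds for $ru$ and $rv$. Such ratios have height at most $h(c(P))$. In either case,

$$\|P'/P\|\le2h(c(P))+2h(c(P')).$$

We can therefore choose $P$ with $h(c(P))\ge D/4$.

Let $P,P_1,P_2$ be distinct points of $\mathcal S$. The vectors $\zeta(P/P)$, $\zeta(P_1/P)$, $\zeta(P_2/P)$ are independent, because a form $(U-u_0)(V-v_0)$ can be chosen to vanish at any two of the points and not at the third. By (4), $c(P)$ is proportional to their vector of signed $3\times3$ minors. Bounding these minors at each place gives

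$$D/4\le h(c(P))\le\log6+\|P_1/P\|+\|P_2/P\|.$$

Since $\log6<D/8$, at most one point other than $P$ lies within $D/16$ of $P$.

*Case $D\le16$.* Choose any $P$. Call $P'$ *close* if $\|P'/P\|\le1/268$. It suffices to count close points. Let $p=67$.

For four close points, let $X$ be the matrix with rows $\zeta(P_j/P)$, and let $\Delta=\det(X_{jl}^p)$. By (4), $\det X=0$. As a polynomial in the entries, $\det(X_{jl}^p)-(\det X)^p$ is $p$ times an integer polynomial that is homogeneous of degree $p$ in each row. Hence

$$|\Delta|_\nu\le\kappa_\nu\prod_{j=1}^4|\zeta(P_j/P)|_\nu^p,$$

where $\kappa_\nu=24$ at infinite places, $\kappa_\nu=1/p$ above $p$, and $\kappa_\nu=1$ elsewhere. If $\Delta\ne0$, the product formula gives $0\le\log(24/67)+1$, which is false.

All these determinants therefore vanish. So there is a nonzero vector $d$ such that every close point $(u',v')$ satisfies $d_0+d_1u'^p+d_2v'^p+d_3u'^pv'^p=0$. Its first coordinate is then a root of

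$$(d_0+d_1U^p)(1+rU)^p+(d_2+d_3U^p)(U+s)^p.$$

Suppose this polynomial were zero. The polynomials $1+rU$ and $U+s$ are coprime, and one of them has a nonzero root. That root would be a multiple root of $d_0+d_1U^p$ or of $d_2+d_3U^p$. This forces that binomial to vanish identically, and then the other one too, contrary to $d\ne0$. Hence there are at most $2p=134$ close points. ∎

### A.2 Block sensitivity

**Lemma 2.** *Let $G:\{0,1\}^n\to\ell_1$ have degree at most $k$. Suppose $G(0)=0$, $\|G\|_1\le D$ everywhere, and $\|G(e_i)\|_1\ge\vartheta D>0$ for every $i$. Then $n\le32k^4/\vartheta^2$.*

*Proof.* For $I\subseteq[n]$, the multilinear extension $t\mapsto G(t\mathbf 1_I)$ has degree at most $k$ and norm at most $D$ on $[0,1]$. Apply Markov's polynomial inequality at $t=0$ to each linear functional of it. This gives $\|\sum_{i\in I}G(e_i)\|_1\le2k^2D$. For independent uniform signs $\epsilon_i$, the Khintchine and Cauchy–Schwarz inequalities in each coordinate now give

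$$4k^2D\ge\mathbb E\Big\|\sum_i\epsilon_iG(e_i)\Big\|_1\ge\frac1{\sqrt{2n}}\sum_i\|G(e_i)\|_1\ge\vartheta D\sqrt{n/2}.\qquad∎$$

A set of factors is a *sensitive block* at $\delta$ if flipping all of them changes $F(\delta)$.

**Lemma 3.** *Every linked pair of degree at most $k$ has a configuration with at most $C_0k^5$ pairwise disjoint sensitive blocks, where $C_0$ is absolute.*

*Proof.* The condition $\deg f\le k$ is equivalent to the identities

$$\prod_{I'\subseteq I}u(\mathbf 1_{I'})^{(-1)^{|I\setminus I'|}}=1\qquad(|I|>k), \tag{5}$$

and likewise for $g$. Regard $r$, $s$ and all values $u(\delta),v(\delta)$ as unknowns. Conditions (2) and (5), positivity, and the pattern of equal and unequal values form a system of polynomial equations and inequalities over $\mathbb Q$. By Tarski's transfer principle, it has a real algebraic solution. This solution has the same sensitive blocks, so we may use it instead.

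Put $P(\delta)=(u(\delta),v(\delta))$. By (5), $\Lambda(P(\delta))$ has degree at most $k$. Apply Lemma 1 to the range of $P$, and let $\delta_0$ attain the point it selects. Write $N=134$ and $\vartheta=1/4288$.

Given $n$ disjoint sensitive blocks at $\delta_0$, let $z\in\{0,1\}^n$ record which are flipped. Then $G(z)=\Lambda(P(z)/P(\delta_0))$ has degree at most $k$ and norm at most $D$. Call $z$ *far* if $\|G(z)\|_1>\vartheta D$.

Choose a maximal family of far points that have at most $kN$ ones each and have disjoint supports. Merge each support into one variable and set the other coordinates to zero. Lemma 2 shows that the family has at most $32k^4/\vartheta^2$ members.

Now set the coordinates in these supports to zero instead. This leaves a cube of dimension $n'\ge n-32Nk^5/\vartheta^2$, in which no point with at most $kN$ ones is far. On such points $f$ takes at most $N$ values $t_j$. The polynomial $\prod_j(f-t_j)$ has degree at most $kN$ and vanishes at all points with at most $kN$ ones, so it vanishes on the whole cube.

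By interpolation, $\mathbf 1\{f(z)\ne f(0)\}$ has degree at most $kN$ on this cube. It equals one at each $e_i$, so Lemma 2 gives $n'\le32(kN)^4$. ∎

### A.3 Completion of the proof

*Upper bounds.* Let $F$ be linked and of degree $d\ge1$. Choose a maximal family of disjoint degree-$d$ monomials of $F$. Each keeps its coefficient when all variables outside it are fixed, so each contains a sensitive block at every configuration. By Lemma 3, their union $I$ has size at most $C_0d^6$. By maximality, fixing $I$ lowers the degree.

Iterating gives a decision tree of depth at most $C_0k^7$. The path followed by $\delta=0$ must query every factor with a main effect.

To count active factors, we follow Chiarelli et al. (2020). Give a nonzero polynomial $G$ the weight $2^{-1-\deg G}$, and give the zero polynomial weight zero. Fixing one variable uniformly at random cannot lower the expected weight. Indeed, neither restriction has larger degree, and if one is zero then the other has degree $\deg G-1$.

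Let $W(F)$ be the total weight of the partial derivatives $\partial_iF$. Each $i\in I$ contributes $2^{-d}$, so

$$W(F)\le C_0d^62^{-d}+\mathbb E\,W(F\text{ with }I\text{ fixed at random}).$$

By induction, $W(F)\le C:=C_0\sum_{d\ge1}d^62^{-d}$. Every active factor contributes at least $2^{-k}$, which proves part 1.

*Lower bound.* In $\pm1$ variables, Chiarelli et al. (2020) define $\Xi_1=x_1$ and

$$\Xi_k=\tfrac{x_1+x_2}2\,\Xi_{k-1}+\tfrac{x_1-x_2}2\,\Xi'_{k-1},$$

where the two copies use fresh, disjoint variables. This function is $\pm1$-valued, has degree $k$, and has $3\cdot2^{k-1}-2$ active variables.

Let $S$ be the sum of two disjoint copies of $\Xi_k$, and take $f=S$. For small $\epsilon>0$, choose $t$ with $(1-a-b-2\epsilon)\tanh t=(1-a-b)\tanh1$. By (3), the parameters $(a,b,S)$ and $(a+\epsilon,b+\epsilon,tS)$ give the same $y$. This proves part 2.

Finally, one new factor can select between two disjoint copies of a non-identifiable logit. Hence $R_{k+1}\ge2R_k+1$, and $R_k/2^k$ is increasing. ∎

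## B PROOF OF THEOREM 2

Use variables $x\in\{\pm1\}^m$ and discard inactive factors. Write a quadratic linked pair as

$$F=h_0+\sum_ih_ix_i+\sum_{i<j}J_{ij}x_ix_j,\qquad L_i=h_i+\sum_{j\ne i}J_{ij}x_j\not\equiv0,$$

with coefficients in $\mathbb R^2$. Join $i$ and $j$ when $J_{ij}\ne0$, so that $L_i$ has $\deg(i)$ active variables. We prove that $m\le8$ if this graph is not complete, and that $m\le16$ if it is. The example $\Xi_2+\Xi_2'$ gives both lower bounds.

### B.1 Two lemmas

An affine map with $j$ active variables takes at least $j+1$ values. A nonzero affine map is nonzero on at least half of the cube.

**Lemma 4.** *At most two chords of $\Gamma$ have a given nonzero displacement. There is a point $O$ such that, whenever there are two, their midpoints average to $O$. Consequently, an affine map from a cube into $\Gamma$ has at most two active variables.*

*Proof.* A displacement $(\log\kappa,\log\lambda)$ has $\lambda\ne1$, by monotonicity. The equation $T(\kappa u)=\lambda T(u)$ reads

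$$r\kappa(1-\lambda)u^2+(\kappa+rs-\lambda-\lambda\kappa rs)u+s(1-\lambda)=0.$$

This polynomial is nonzero. Two distinct positive roots $u,u'$ require $rs>0$ and satisfy $\kappa uu'=s/r$. Since $T(u)T(s/(ru))=s/r$, we can take both coordinates of $O$ to be $\frac12\log(s/r)$. If $rs\le0$, any $O$ will do. An affine map with three active variables would produce three chords with the same displacement. ∎

Below, $G\otimes L\equiv0$ means that at every point at least one of the two vectors vanishes.

**Lemma 5.** *If $G\not\equiv0$ has degree at most $d$, $L$ is affine, and $G\otimes L\equiv0$, then $L$ has at most $2d$ active variables.*

*Proof.* Generic linear functionals reduce to scalar $G$ and $L=c_0+\sum_{i\le n}c_ix_i$, with $c_1,\dots,c_n\ne0$. Fix the other variables so that $G$ stays nonzero, say of degree $e\le d$. For $|I|=e+1$, the coefficient of $\prod_{i\in I}x_i$ in $GL$ is

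$$\sum_{i\in I}c_i\widehat G(I\setminus i)=0.$$

Dividing by $\prod_{i\in I}c_i$ gives a nonzero kernel vector of the inclusion map from $e$-sets to $(e+1)$-sets. That map is injective when $n\ge2e+1$ (Gottlieb, 1966). ∎

### B.2 Incomplete graphs

On an independent set, $F$ is affine once the other variables are fixed. By Lemma 4, at most two of the corresponding $L_i$ are nonzero at any point. Hence independent sets have size at most four, and

$$L_i\otimes L_j\otimes L_l\equiv0\quad\text{for every independent triple.} \tag{6}$$

*Case 1: the non-neighbours of some $i$ contain an edge $jl$.* Let $I'$ be the non-neighbours of $i$ that are adjacent to another non-neighbour, and let $I''$ be the remaining non-neighbours. Thus

$$m=1+\deg(i)+|I'|+|I''|.$$

Fix the neighbours of $i$ at any values for which $L_i\ne0$. By Lemma 4,

$$F=O+x_iL_i+\xi\,w,$$

where $w\ne0$ is a constant vector and $\xi$ is a $\pm1$-valued quadratic in the non-neighbours.

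Such a $\xi$ has at most four active variables (Nisan & Szegedy, 1994). Its Fourier coefficients are multiples of $1/2$, since $(1+\xi)/2$ has integer coefficients in the $0/1$ coding. Their squares sum to one. So $\xi$ is either a signed monomial or has four coefficients $\pm1/2$. It follows that $2\le|I'|\le4$ and that $I'$ spans at most four edges. Also $w\in\{\pm J_{jl},\pm2J_{jl}\}$, with $w=\pm2J_{jl}$ when $|I'|\ge3$.

The points $O\pm L_i$ are the midpoints of the two chords with displacement $2w$. So $\pm w$ determines $\pm L_i$. Counting zero, $L_i$ takes at most three values if $|I'|\ge3$, and at most five if $|I'|=2$. Thus $\deg(i)\le2$ in the first case and $\deg(i)\le4$ in the second.

If there is some $t\in I''$, apply (6) to $\{i,t,j\}$. Only $L_j$ depends on $x_l$, so $L_i\otimes L_t\equiv0$. Lemma 5 then gives $\deg(i)\le2$.

The bound on independent sets gives $|I''|\le2$. It gives $|I''|\le1$ when $|I'|=4$, since $I'$ is then not a clique. For $|I'|=2,3,4$ we obtain $m\le7,8,8$, respectively.

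*Case 2: no such $i$ exists.* The graph is then complete multipartite. Choose a part of size $n\in\{2,3,4\}$. Each of its vertices has degree $m-n$. If $n\ge3$, then (6) and Lemma 5 give $m-n\le4$, so $m\le8$.

If $n=2$, write $F=F_0+x_iL_i+x_jL_j$. Lemma 4 gives $(F_0-O)\otimes L_i\otimes L_j\equiv0$. If $F_0\not\equiv O$, Lemma 5 gives $m-2\le6$. Otherwise both affine maps $O+L_i\pm L_j$ take values in $\Gamma$, and $m-2\le4$.

### B.3 Complete graphs

Suppose $m\ge17$. Choose fifteen variables outside some nonconstant monomial of $f+g$. Take any two of them, say $x_1,x_2$, and write

$$F=(f_0,g_0)+x_1L+x_2M+x_1x_2(J,K),\qquad L=(A,A'),\quad M=(B,B').$$

Here $(J,K)\ne0$ and $f_0+g_0$ is nonconstant. The affine maps $L$ and $M$ each depend on all $m-2\ge15$ other variables. By a *face* we mean a square on which only $x_1,x_2$ vary.

*Step 1: an identity.* Put $\Pi(A,J)=\sinh(A+J)\sinh(A-J)=\frac12(\cosh2A-\cosh2J)$. On a face,

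$$(u_{++}-u_{-+})(u_{+-}-u_{--})=4e^{2f_0}\Pi(A,J).$$

The product in the other direction is $4e^{2f_0}\Pi(B,J)$. Since

$$T(u)-T(u')=\frac{(1-rs)(u-u')}{(1+ru)(1+ru')},$$

passing from $u$ to $v$ multiplies both products by the same factor. Hence

$$\Pi(A,J)\,\Pi(B',K)=\Pi(A',K)\,\Pi(B,J). \tag{7}$$

*Step 2: one variable may be made continuous.* On expanding (7), the terms $\cosh2J\cosh2K$ cancel. What remains is $\sum_{j=1}^{16}c_je^{\ell_j}=0$, with $c_j\ne0$ and $\ell_j$ affine. Normalize the $\ell_j$ to vanish at $(-1,\dots,-1)$.

Let $\tau_l\in(0,\infty)^{16}$ list the factors by which the $e^{\ell_j}$ change when the $l$th remaining variable moves from $-1$ to $1$. Let $U_l$ be the span of all squarefree coordinatewise products of $\tau_1,\dots,\tau_l$. Then $\dim U_0=1$, while $U_{m-2}\perp c$ has dimension at most 15. Since $m-2\ge15$, we have $U_l=U_{l-1}$ for some $l$.

Multiplication by $\tau_l$ then preserves $U_l$, and hence $U_{m-2}$. Every real power of $\tau_l$ is a polynomial in $\tau_l$, so it also preserves $U_{m-2}$. Thus (7) holds when this variable is any real number $t$ and the others are $\pm1$. By analyticity, it holds for complex $t$.

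*Step 3: there is a constant $c_*$ such that*

$$(f_0+g_0-c_*)\,(L-M)\otimes(L+M)\equiv0. \tag{8}$$

The condition $L=\pm M$ says that $F$ is constant on a diagonal of the face. By monotonicity, it follows from either $A^2=B^2$ or $A'^2=B'^2$.

Fix all remaining variables except $t$. None of the eight sinh factors in (7) vanishes identically. For example, $A+J\equiv0$ forces $A'+K=0$ at $t=\pm1$, and then $L$ would not depend on $t$.

A factor $\sinh(\kappa(t-t_0))$ has simple zeros at $t_0+i\pi\mathbb Z/\kappa$. On each vertical line, the nonreal zero nearest the real axis identifies the largest $|\kappa|$. Cancelling that factor and repeating shows that the nonconstant sinh arguments on the two sides agree up to sign and order.

Suppose one of $A,A',B,B'$ is constant in $t$, say $A$. Then $A'$ is not, so the arguments $A'\pm K$ match $B'\pm K$. Summing squares gives $A'^2=B'^2$, as required. The other three choices are symmetric.

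Suppose instead that none is constant. Comparing the sums of squares and the products of the arguments shows that the two pairs

$$\{A^2-J^2,\ B'^2-K^2\},\qquad\{A'^2-K^2,\ B^2-J^2\}$$

have the same sum and the same product in $\mathbb R[t]$. (Leading coefficients fix the sign of the product.) The pairs therefore coincide. Either $A^2=B^2$, as required, or

$$(A-A')(A+A')=J^2-K^2=B^2-B'^2.$$

Since $A$ is nonconstant, the common value must be zero. Thus $A'=\pm A$, $B'=\pm B$ and $K=\pm J$. On each of the faces $t=\pm1$, this means that

$$g=c\pm f\circ\iota$$

for a constant $c$ and a map $\iota$ that flips a subset of $\{x_1,x_2\}$.

With the plus sign, the increasing map $\phi-c$ permutes the values of $f$ on the face, so it fixes them. The equation $T(u)=e^cu$ has at most two solutions. A two-valued face with nonzero interaction has a constant diagonal, as required.

With the minus sign, averaging over the face gives $c=f_0+g_0$. Some point has $u\ne u':=u\circ\iota$, since otherwise $f+g$, and hence $F$, would be constant on the face. Both $(u,e^c/u')$ and $(u',e^c/u)$ satisfy (2). Clearing denominators and subtracting gives $(s+re^c)(u-u')=0$. The equation $s+re^c=0$ has at most one real solution. Take it as $c_*$, or take any $c_*$ if there is none. This proves (8).

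*Step 4: $L\equiv\pm M$.* Each remaining variable is active in $L+M$ or in $L-M$. After negating $x_2$ if necessary, $L+M$ has at least eight active variables. By (8) and Lemma 5 with $d=3$,

$$(f_0+g_0-c_*)(L-M)\equiv0.$$

Lemma 5 with $d=2$ now shows that $L-M$ has at most four active variables. If $L\not\equiv M$, fix these so that $L-M\ne0$. Then $f_0+g_0=c_*$ on the resulting subcube. Setting $x_1=1$ and $x_2=-1$ makes $f+g$, and hence $F$, constant in at least eleven variables. This contradicts completeness of the graph.

*Step 5: the symmetric case.* Apply Step 4 to $x_1$ and each of the other fourteen chosen variables. After changing their signs, $F$ is symmetric in all fifteen. Fix the other variables. Then $f$ and $g$ are nonconstant polynomials of degree at most two in the sum $t$ of the chosen variables, and

$$s+e^{f(t)}-e^{g(t)}-re^{f(t)+g(t)} \tag{9}$$

has sixteen real zeros.

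Let $Z(n,d)$ be the largest number of real zeros of a nonzero function $\sum_{j\le n}p_je^{q_j}$, where $p_j,q_j$ are real polynomials with $\deg p_j\le d$ and $\deg q_j\le2$. Divide by $e^{q_1}$ and differentiate $d+1$ times. Rolle's theorem gives

$$Z(n,d)\le d+1+Z(n-1,2d+1).$$

If the derivative is identically zero, the quotient is a polynomial with at most $d$ zeros, so the bound still holds. Since $Z(1,d)\le d$, we get $Z(4,0)\le1+2+4+7=14$.

Hence (9) vanishes identically, and $e^g(1+re^f)=e^f+s$ on $\mathbb C$. The function $e^f$ takes every nonzero complex value. Choosing $e^f=-1/r$ if $r\ne0$, or $e^f=-s$ if $s\ne0$, gives $rs=1$. This contradicts (2). ∎

## C PROOFS OF THEOREM 3 AND COROLLARY 1

**Proof of Theorem 3.** For the first assertion, restriction to $k+2$ factors reduces the problem to $m=k+2\ge4$. Almost every $f$ is injective on the cube. For such an $f$, the function

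$$\psi=\phi'(f)=\frac{1-rs}{ru+s/u+1+rs}$$

takes each value at most twice. We claim that the map $\dot f\mapsto\psi\dot f\bmod\mathcal P_k$ has rank at least three on $\mathcal P_k$.

The orthogonal complement of $\mathcal P_k$ is $(\prod_jx_j)\mathcal P_1$. By transposition, the rank equals that of $\ell\mapsto\psi\ell\bmod\mathcal P_1$ on $\mathcal P_1$. Suppose it is at most two. Since $\dim\mathcal P_1\ge5$, there is an affine $\ell_0\ne0$ for which $\ell_1=\psi\ell_0$ and $\ell_2=\psi^2\ell_0$ are also affine.

If the three are linearly dependent, then $\psi$ takes at most two values where $\ell_0\ne0$. There are at least eight such points, a contradiction.

If they are independent, homogenize them with a variable $x_0$. The quadratic form $\ell_0\ell_2-\ell_1^2$ has rank three and vanishes on $\{\pm1\}^{m+1}$. It is therefore diagonal and involves exactly three variables. Its radical is the common kernel of the $\ell_j$, so they involve only these three variables. Then $\psi=\ell_1/\ell_0$ repeats a value at $2^{m-2}\ge4$ points, again a contradiction. This proves the claim.

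The triples $(f,r,s)$ with $f$ injective and $\log T(e^f)\in\mathcal P_k$ thus lie in countably many manifolds of dimension $\dim\mathcal P_k+2-3$. Their projection to $\mathcal P_k$ has measure zero, which proves generic identifiability.

Next, the differential of $y_\theta$ vanishes in the direction $(\dot a,\dot b,\dot f)$ exactly when

$$(1-a-b)\dot f=\dot b(1+e^f)-\dot a(1+e^{-f}).$$

It is therefore injective if $e^f$ and $e^{-f}$ are independent modulo $\mathcal P_k$. Their coefficients on $\delta_1\cdots\delta_{k+1}$ and $\delta_1\cdots\delta_{k+2}$ form a $2\times2$ determinant that is analytic in $f$. For $f=\sum_j\delta_j$, the order-$j$ coefficients are $(e-1)^j$ and $(e^{-1}-1)^j$, so the determinant is nonzero. Hence it is nonzero almost everywhere.

Finally, let $m\le k+1$. For $(a',b')$ near $(a,b)$, put $f'=\log\frac{y-a'}{1-b'-y}$. If $m\le k$, then $f'\in\mathcal P_k$ automatically. If $m=k+1$, membership is a single equation. Its derivative in $a'$ is a nonzero multiple of the top coefficient of $e^{-f}$, which is nonzero almost everywhere. The implicit function theorem gives a curve of solutions through $(a,b)$. ∎

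**Proof of Corollary 1.** Apply the Azuma–Hoeffding inequality to the first $j$ visits to $\delta$, and sum over $q$, $\delta$ and $j$. With probability at least $1-\alpha$, we have $\theta_q\in\mathcal C_q$ for all $q$ at all rounds. On this event, any output is $\eta$-optimal.

At the stated round $n$, on the same event, every $\theta\in\mathcal C_q$ has $\max_E|y_\theta-y_{\theta_q}|<\omega(\eta)$. Hence $\|p_\theta-p_{\theta_q}\|_\infty<\eta/2$, and $\delta^\star$ passes the stopping test.

To show that $\omega(\eta)>0$, suppose two parameters give the same $y$ on $E$. If their logits jointly involve more than $R_k$ factors, some union of their monomials has between $R_k+1$ and $R_k+k$ factors. Set all other factors to zero. The resulting subcube lies in $E$, and all its factors are active. By the definition of $R_k$, the error rates agree. The logits then agree on $E$, and hence everywhere. If the logits jointly involve at most $R_k$ factors, the subcube of those factors lies in $E$. In both cases the two functions $y$ agree on the whole cube.

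The closure of $\Theta$ is compact. Its additional points have $a+b=1$ and constant $y$, whereas the $y$ of an identifiable parameter is nonconstant on $E$. So $\theta_q$ is the only point of the closure that matches $y_{\theta_q}$ on $E$. This gives $\omega(\eta)>0$.

In the generic case, the differential restricted to $E$ is still injective, since $E$ contains all configurations with at most $k+2$ ones. Together with compactness, this gives $\omega(\eta)\ge c\eta$ for an instance-dependent $c>0$. The stated rate follows. ∎
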